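\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Convergence Proof for Semi-Supervised SVM\\
via Triply Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-supervised support vector machines (S$^3$VM) learn from unlabeled
data at the price of a non-convex kernel objective. Geng et al.\ trained
them with triply stochastic gradients (TSGS$^3$VM) and showed that the
averaged squared gradient norm decays as $O(T^{-1/4})$. However, their
proof passes through three lemmas and does not reach the constants it
announces. In this paper, we prove their theorems with one two-line
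induction and one descent inequality. Specifically, a single scalar
sequence controls both the size of the iterate and the error caused by
random features. Our constants have $\sqrt{\kappa\phi}$ where theirs have
$\sqrt\kappa+\sqrt\phi$, with $\kappa$ and $\phi$ the bounds on the kernel
and the features. This gives the announced constants for every kernel
bounded by one, and a two-point example shows that those constants are
false in general. One further line gives the rate $O(T^{-1/2})$ for a
larger step size.
\end{abstract}

\section{Introduction}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
\textbf{Analysis} & \textbf{Auxiliary Lemmas} & \textbf{Step Size} &
\textbf{Feature Error} & \textbf{Stationarity}\\
\midrule
Geng et al.\ \cite{geng} & 3 & $\theta T^{-3/4}$ & $O(T^{-1/2})$ & $O(T^{-1/4})$\\
\midrule
Theorems \ref{t1} and \ref{t2} & 0 & $\theta T^{-3/4}$ & $O(T^{-3/4})$ & $O(T^{-1/4})$\\
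Theorems \ref{t1} and \ref{t3} & 0 & $\theta T^{-1/2}$ & $O(T^{-1/2})$ & $O(T^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Analyses of TSGS$^3$VM. ($T$ is the number of iterations, and both
errors are mean squares.)}
\label{tab}
\end{table}

Unlabeled data are usually far cheaper than labeled data. S$^3$VM
\cite{bennett} exploits them by penalizing decision boundaries that pass
close to unlabeled points. The penalty is non-convex, and the kernel matrix
is too large to store for big samples.

The doubly stochastic gradient (DSG) method \cite{dai} dispenses with the
kernel matrix by drawing a fresh random feature at each step. Geng et al.\
\cite{geng} adapted it to S$^3$VM. Their main theorem says that the
resulting algorithm, TSGS$^3$VM, approaches stationarity at the rate
$O(T^{-1/4})$ with no assumption that it starts near an optimum.

However, two aspects of that analysis call for another proof.
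\textbf{1) Separate estimates:} One lemma expands the iterates in past
gradients to bound the feature error. A second bounds the norm of the
iterate. A third makes four estimates involving three gradient sequences.
\textbf{2) Unproved constants:} The first lemma bounds kernel values and
feature products by $\sqrt\kappa$ and $\sqrt\phi$, although the assumed
bounds are $\kappa$ and $\phi$. The last estimate of the four also drops a
factor of $2$.

We keep the usual descent inequality and replace the three lemmas by one
observation. Once normalized, the norm of the iterate and the variance of
the feature error satisfy the \emph{same} recursion
$a_{t+1}\le(1-\gamma)a_t+\gamma$. Every error term in the descent
inequality is then bounded by an explicit function of one number $a_t$.
The whole proof is in Appendices \ref{pA} and \ref{pB}, and it invokes no
result of \cite{geng} or \cite{dai}. Table \ref{tab} compares the analyses.

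\medskip
\noindent\textbf{Novelties.} This paper contributes the following.
\begin{enumerate}
\item A short, self-contained proof of both theorems of \cite{geng}, for
all their step sizes and horizons. It yields their exact constants
whenever $\sqrt{\kappa\phi}\le\sqrt\kappa+\sqrt\phi$. We show that their
first theorem is false outside this range, and that their second also
needs a restriction.
\item Two supplements, which the main proof does not use: the rate
$O(T^{-1/2})$, and the rate $O(T^{-1/4})$ without Lipschitz derivatives of
the losses.
\end{enumerate}

\section{Related Works}
We recall the two lines of work on which the proof draws.

\paragraph{Kernel Approximation.}
Random features are due to Rahimi and Recht \cite{rahimi}. Dai et al.\
\cite{dai} introduced the companion sequence $h_t$ used below, and
exploited its boundedness and the martingale structure of the feature
noise. We take these ideas from them. Lin and Rosasco \cite{lin} sharpened
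the analysis for the square loss. Wu et al.\ \cite{wu} showed, for a convex
adversarial SVM, that a constant step size $\gamma$ gives a mean squared
feature error of order $\gamma$.

\paragraph{Non-Convex Analysis.}
Summing a descent inequality to bound the averaged gradient is the method
of Ghadimi and Lan \cite{ghadimi}, which \cite{geng} also follows.
Ajalloeian and Stich \cite{ajal} treat biased gradients by absorbing half
of the squared gradient norm, and Theorem \ref{t3} uses that device. Their
bound does not give Theorem \ref{t2}: it restricts the step size, doubles
the leading constant, and takes a bound on the bias as a hypothesis. Gao et
al.\ \cite{gao} study an accelerated triply stochastic method with
balancing constraints. We have not compared our bounds with theirs, and
claim no priority for the exponent in Theorem \ref{t3}. The only earlier
proof of the main theorem that we know is the one in \cite{geng}.

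\section{Preliminaries}
This section fixes the objective and the random features.

\subsection{S$^3$VM Optimization Formulation}
Let $k$ be a kernel on $\cX\subseteq\mathbb{R}^d$ with separable
reproducing kernel Hilbert space $\cH$. Norms and inner products are those
of $\cH$, and all functions are Borel measurable. Let $(x^l,y^l)$ be
uniform on the labeled set, let $P_l$ be the law of $x^l$, and let
$x^u\sim P$ be an unlabeled point. Write $z=(x^l,y^l,x^u)$. The objective is
\[
R(h)=\tfrac12\|h\|^2+\Phi(h),\qquad
\Phi(f)=\Ex_z\big[C\,l(f(x^l),y^l)+C^*u(f(x^u))\big],
\]
where $C,C^*\ge0$ and the losses $l,u$ need not be convex. Put
$R^*=\inf_{\cH}R$.

\subsection{Random Feature Approximation}
A random feature is a function $\phi_\omega$ on $\cX$, with
$\omega\sim\mathbb{P}$, such that
$k(x,x')=\Ex_\omega[\phi_\omega(x)\phi_\omega(x')]$. It may lie outside
$\cH$.

\section{Triply Stochastic S$^3$VM}
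We restate the algorithm of \cite{geng}.

\paragraph{Stochastic Functional Gradients.}
For any function $f$ on $\cX$, define two elements of $\cH$:
\[
\xi(f,z)=C\,l'(f(x^l),y^l)\,k(x^l,\cdot)+C^*u'(f(x^u))\,k(x^u,\cdot),
\qquad G(f)=\Ex_z\,\xi(f,z).
\]
Then $\nabla R(h)=h+G(h)$ for $h\in\cH$.

\paragraph{Update Rules.}
Iteration $t$ draws $z_t$ and $\omega_t$, independently of each other and
of the past. It sets $\xi_t=\xi(f_t,z_t)$ and
\[
\zeta_t=\big[C\,l'(f_t(x_t^l),y_t^l)\,\phi_{\omega_t}(x_t^l)
+C^*u'(f_t(x_t^u))\,\phi_{\omega_t}(x_t^u)\big]\,\phi_{\omega_t}.
\]
Starting from $f_1=h_1=0$, with a step size $0<\gamma\le1$,
\[
f_{t+1}=(1-\gamma)f_t-\gamma\zeta_t,\qquad
h_{t+1}=(1-\gamma)h_t-\gamma\xi_t .
\]
The algorithm computes $f_t$. Its companion $h_t\in\cH$ appears only in the
analysis.

\section{Theoretical Guarantees}\label{sec:theory}
As in \cite{geng}, we show that $f_t$ stays near $h_t$ and that $h_t$
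becomes stationary. Stationarity is measured by
\[
A_T=\frac1T\sum_{t=1}^T\Ex\|\nabla R(h_t)\|^2 .
\]
This is the quantity bounded in the proof in \cite{geng}. The statement
there writes $\Ex\|\nabla R(h_t)\|^2$, in which $t$ must be read as uniform
on $\{1,\dots,T\}$, since the term with $t=1$ does not decay.

\begin{assumption}\label{a1}
(Smooth objective) $\nabla R$ is $L$-Lipschitz on $\cH$.
\end{assumption}
\begin{assumption}\label{a2}
(Lipschitz derivatives) $l'(\cdot,y)$ is $L'$-Lipschitz and $u'$ is
$U'$-Lipschitz. Put $M'=CL'+C^*U'$.
\end{assumption}
\begin{assumption}\label{a3}
(Bounded derivatives) $l(\cdot,y)$ and $u$ are differentiable, with
$|l'|\le M^l$ and $|u'|\le M^u$. Put $M=CM^l+C^*M^u$.
\end{assumption}
\begin{assumption}\label{a4}
(Bounded kernel and features) $k(x,x')\le\kappa$ and
$|\phi_\omega(x)\phi_\omega(x')|\le\phi$ for all $x,x',\omega$.
\end{assumption}
Assumption \ref{a2} is worded in \cite{geng} for $l$ and $u$, but the proof
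there applies it to $l'$ and $u'$. We state the form that is used, and
Theorem \ref{t4} covers the literal wording. Losses with kinks, such as the
hinge, are outside both analyses.

\begin{theorem}\label{t1}
Let $a_t=1-(1-\gamma)^{t-1}$. Under Assumptions \ref{a3} and \ref{a4}, for
all $t\ge1$ and $x\in\cX$,
\begin{equation}\label{inv}
\|h_t\|\le\sqrt\kappa M\,a_t,\qquad
\Ex|f_t(x)-h_t(x)|^2\le\gamma\kappa\phi M^2a_t .
\end{equation}
In particular, if $\gamma=\theta/T^{3/4}$ with $0<\theta\le T^{3/4}$, then
for $t\le T+1$,
\[
\Ex|f_t(x)-h_t(x)|^2\le\frac{D}{T^{1/2}},\qquad D=\theta^2M^2\kappa\phi .
\]
\end{theorem}

\begin{remark}
Because $a_t\le1$, the feature error is also at most
$\gamma\kappa\phi M^2$ at all times. For the step size above this is
$O(T^{-3/4})$.
\end{remark}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, if $\gamma=\theta/T^{3/4}$ with
$0<\theta\le T^{3/4}$, then
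\[
A_T\le\frac{E}{T^{1/4}}+\frac{F}{T^{3/4}},\qquad
E=\frac{R(h_1)-R^*}{\theta}+\theta M^2M'\sqrt{\kappa\phi}\,\kappa,\qquad
F=2\theta M^2L\kappa .
\]
\end{theorem}

\begin{remark}
Theorems 1 and 2 of \cite{geng} are these bounds with
$\sqrt\kappa+\sqrt\phi$ in place of $\sqrt{\kappa\phi}$ in $D$ and $E$.
They therefore follow exactly as printed when
$\sqrt{\kappa\phi}\le\sqrt\kappa+\sqrt\phi$. This includes every
$\kappa\le1$, and in particular the Gaussian kernel used there
($\kappa=1$, $\phi=2$). Section \ref{sec:ex} shows that the printed
constants fail in general. The argument of \cite{geng}, once repaired,
gives $\kappa+\phi$ in $D$ and $2(\kappa+\phi)$ in $E$. Our constants are
always smaller than those, since $\sqrt{\kappa\phi}\le(\kappa+\phi)/2$.
\end{remark}

The next two results are supplements.

\begin{theorem}\label{t3}
Under Assumptions \ref{a1}--\ref{a4}, for every $0<\gamma\le1$,
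\[
A_T\le\frac{2[R(h_1)-R^*]}{\gamma T}+4\gamma L\kappa M^2
+\gamma\kappa^2\phi M^2M'^2 .
\]
Thus $\gamma=\theta/T^{1/2}$ gives $A_T=O(T^{-1/2})$.
\end{theorem}

\begin{theorem}\label{t4}
Under Assumptions \ref{a1}, \ref{a3} and \ref{a4} alone, for every
$0<\gamma\le1$,
\[
A_T\le\frac{2[R(h_1)-R^*]}{\gamma T}+4\gamma L\kappa M^2
+8LM^2\sqrt{\gamma\kappa\phi}.
\]
Thus $\gamma=\theta/T^{3/4}$ still gives $A_T=O(T^{-1/4})$.
\end{theorem}

\section{Examples and Analysis}\label{sec:ex}
We check that the changes to the printed constants cannot be avoided.

\subsection{Example Setup}
Since $k(x,x)=\Ex_\omega\phi_\omega(x)^2\le\phi$, we consider
$\kappa\le\phi$. Let $\cX=\{x_0,x_1\}$. With probability $\kappa/\phi$ let
$(\phi_\omega(x_0),\phi_\omega(x_1))=\sqrt\phi\,(1,\pm1)$ with a fair sign,
and otherwise let $\phi_\omega=0$. The kernel matrix is $\kappa I$. Take
$x_0$ as the only labeled point, and for $\nu>0$ set
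\[
C=1,\qquad l(s,y)=-\frac{\sin(\nu s)}{\kappa\nu^2},\qquad u=0 .
\]
All four assumptions hold, with $L=2$, $M=1/(\kappa\nu)$ and $M'=1/\kappa$.
Moreover $R(h_1)-R^*\le\kappa M^2$, and
$\|\nabla R(h)\|^2\ge\kappa M^2(w-\cos w)^2$ with $w=\nu h(x_0)$. The
violations below are strict, so they survive a small increase of the
constants, as the strict inequalities in Assumption 3 of \cite{geng}
require.

\subsection{Example Results}
\paragraph{Feature Error.}
Fix $T$ and let $\gamma\to0$. Then $f_t\to0$ uniformly for $t\le T$, so
$\Ex\,\zeta_t(x_1)^2\to M^2\kappa\phi$, while $\xi_t(x_1)=0$. The equality
in \eqref{rec} below gives
\[
\gamma^{-2}\,\Ex|f_T(x_1)-h_T(x_1)|^2\to(T-1)M^2\kappa\phi .
\]
The printed bound on this quantity is $TM^2(\sqrt\kappa+\sqrt\phi)^2$. It
fails for large $T$ whenever $\sqrt{\kappa\phi}>\sqrt\kappa+\sqrt\phi$.

\paragraph{Stationarity.}
Take $\gamma=1/100$ and $\phi=2T\kappa$. With probability at least $1/2$,
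all $T$ features vanish. On that event $f_t=0$ and $\nu h_t(x_0)=a_t$, so
\[
\frac{A_T}{\kappa M^2}\ge\frac1{2T}\sum_{t=1}^T(a_t-\cos a_t)^2
\ \longrightarrow\ \frac{(1-\cos1)^2}{2}>0.1\qquad(T\to\infty).
\]
The printed bound, divided by $\kappa M^2$, is at most
\[
\frac{100}{T}+0.04+\gamma\sqrt T\,(1+\sqrt{2T})\,M'\sqrt\kappa .
\]
Here $M'\sqrt\kappa=\kappa^{-1/2}$, so the bound fails if we take first $T$
and then $\kappa$ large. Under the literal wording of Assumption 2 in
\cite{geng} we would have $M'=1/(\kappa\nu)$. The bound then fails even for
$\kappa=1$, once $\nu$ is large. This is why Theorem \ref{t4} has different
constants.

\section{Conclusion}
The convergence of TSGS$^3$VM follows from one scalar recursion and one
descent inequality. This proof recovers the constants of Geng et al.\ for
normalized kernels, gives valid constants for all other bounded kernels,
and yields a faster rate at a larger step size.

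\appendix
\section{Proof of Theorem \ref{t1}}\label{pA}
\textbf{Proof.} Put $r=\sqrt\kappa M$ and $e_t=f_t-h_t$. Assumptions
\ref{a3} and \ref{a4} give $\|\xi(f,z)\|\le r$ for all $f$ and $z$. They
also give $\zeta_t(x)^2\le M^2\phi\,\phi_{\omega_t}(x)^2$, so
$\Ex\,\zeta_t(x)^2\le M^2\phi\,k(x,x)\le\phi r^2$. Given everything drawn
before $\omega_t$, the value $e_t(x)$ is fixed and $\zeta_t(x)$ has mean
$\xi_t(x)$. Hence
\begin{align}
\|h_{t+1}\|&\le(1-\gamma)\|h_t\|+\gamma\cdot r,\nonumber\\
\Ex\,e_{t+1}(x)^2&=(1-\gamma)^2\,\Ex\,e_t(x)^2
+\gamma^2\,\Ex\big(\zeta_t(x)-\xi_t(x)\big)^2
\le(1-\gamma)\,\Ex\,e_t(x)^2+\gamma\cdot\gamma\phi r^2 .\label{rec}
\end{align}
Since $h_1=e_1=0$, $a_1=0$ and $a_{t+1}=(1-\gamma)a_t+\gamma$, induction
gives \eqref{inv}. For the last claim, use $a_t\le\gamma(t-1)\le\gamma T$
and $\gamma^2T=\theta^2/T^{1/2}$. \hfill$\square$

\section{Proof of Theorem \ref{t2}}\label{pB}
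\textbf{Proof.} Put $d_t=\nabla R(h_t)=h_t+G(h_t)$ and
$b_t=G(f_t)-G(h_t)$. The step is $h_{t+1}-h_t=-\gamma(h_t+\xi_t)$, and
$h_t+\xi_t$ has mean $d_t+b_t$ given the first $t-1$ iterations. By
\eqref{inv}, both $d_t$ and $h_t+\xi_t$ have norm at most
$r(1+a_t)\le2r$. Assumption \ref{a1}, integrated along the step, gives
\[
\Ex R(h_{t+1})\le\Ex R(h_t)-\gamma\,\Ex\langle d_t,d_t+b_t\rangle
+2\gamma^2Lr^2 .
\]
Summing over $t$ and dividing by $\gamma T$,
\begin{equation}\label{key}
A_T\le\frac{R(h_1)-R^*}{\gamma T}+2\gamma Lr^2
+\frac1T\sum_{t=1}^T\Ex\big[\|d_t\|\,\|b_t\|\big].
\end{equation}
By Assumption \ref{a2}, $\|b_t\|\le\sqrt\kappa\int|e_t|\,d\mu$, where
$\mu=CL'P_l+C^*U'P$ has mass $M'$. So Cauchy--Schwarz and \eqref{inv} give
\begin{equation}\label{bias}
\Ex\|b_t\|^2\le\gamma\kappa\phi M'^2r^2a_t,
\qquad\text{hence}\qquad
\Ex\big[\|d_t\|\,\|b_t\|\big]\le r^2M'\sqrt{\gamma\kappa\phi}\;(1+a_t)\sqrt{a_t}.
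\end{equation}

It remains to average $(1+a_t)\sqrt{a_t}$. The obvious bound
$2\sqrt{\gamma T}$ already proves the theorem with the second term of $E$
doubled. To remove the factor $2$, note that a geometric sequence lies
below its chord, so
\[
a_t\le\gamma\sum_{j=0}^{t-1}(1-\gamma)^j\le\frac{\gamma t}{2}\,(2-a_t).
\]
As $(1+a)^2(2-a)=4-(1-a)^2(2+a)\le4$ on $[0,1]$, we get
$(1+a_t)^2a_t\le2\gamma t$. Using $a_1=0$, concavity of the square root,
and $(T-1)^2(T+2)\le T^3$,
\[
\frac1T\sum_{t=1}^T(1+a_t)\sqrt{a_t}
\le\frac1T\sum_{t=2}^T\sqrt{2\gamma t}
\le\frac{T-1}{T}\sqrt{\gamma(T+2)}\le\sqrt{\gamma T}.
\]
The last term of \eqref{key} is therefore at most
$\gamma\sqrt T\,r^2M'\sqrt{\kappa\phi}$. Substituting $r^2=\kappa M^2$ and
$\gamma=\theta/T^{3/4}$ gives the stated bound. \hfill$\square$

\section{Proof of Theorem \ref{t3}}
\textbf{Proof.} Inserting
$\|d_t\|\,\|b_t\|\le\frac12\|d_t\|^2+\frac12\|b_t\|^2$ into \eqref{key}
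gives
\begin{equation}\label{young}
A_T\le\frac{2[R(h_1)-R^*]}{\gamma T}+4\gamma Lr^2
+\max_{t\le T}\Ex\|b_t\|^2 .
\end{equation}
Now apply the first bound in \eqref{bias}, with $a_t\le1$.
\hfill$\square$

\section{Proof of Theorem \ref{t4}}
\textbf{Proof.} Neither \eqref{inv} nor \eqref{young} uses Assumption
\ref{a2}. Let $\mu_0=CM^lP_l+C^*M^uP$, which has mass $M$. We show that,
almost surely,
\begin{equation}\label{landau}
\|G(f)-G(h)\|^2\le8L\int|f-h|\,d\mu_0
\end{equation}
for $f=f_t$ and all $h\in\cH$. Then \eqref{inv} gives
$\Ex\|b_t\|^2\le8LM^2\sqrt{\gamma\kappa\phi}$, and \eqref{young} finishes
the proof. The argument is that of Landau's classical inequality, which
bounds a first derivative by the function and its second derivative.
A related estimate is used for inexact oracles \cite{devolder}.

First let $f\in\cH$, and put $\delta=\int|f-h|\,d\mu_0$. The function
$Q(v)=\Phi(f+v)-\Phi(h+v)$ on $\cH$ satisfies $|Q|\le\delta$ by Assumption
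\ref{a3}. Its gradient $\nabla R(f+v)-\nabla R(h+v)-f+h$ is
$2L$-Lipschitz, and equals $q=G(f)-G(h)$ at $v=0$. Thus
\[
-\delta\le Q\big(-q/(2L)\big)\le Q(0)-\frac{\|q\|^2}{4L}
\le\delta-\frac{\|q\|^2}{4L},
\]
which is \eqref{landau}.

Next, $f_t$ lies almost surely in the closure of $\cH$ in $L^2(\mu_0)$.
Indeed, if $\psi\in L^2(\mu_0)$ is orthogonal to $\cH$, then
\[
\Ex_\omega\Big(\int\psi\,\phi_\omega\,d\mu_0\Big)^2
=\iint\psi(x)\,k(x,x')\,\psi(x')\,d\mu_0(x)\,d\mu_0(x')=0 .
\]
Applying this to a countable orthonormal basis of the orthogonal complement
puts almost every $\phi_\omega$ in the closure, and $f_t$ is a linear
combination of features.

Finally, take $g_n\in\cH$ with $g_n\to f_t$ in $L^2(\mu_0)$, and fix
$v\in\cH$. The functions $s\mapsto\Phi(g_n+sv)$ converge to
$s\mapsto\Phi(f_t+sv)$. Their derivatives $\langle G(g_n+sv),v\rangle$ are
uniformly Cauchy by the case already proved, so they converge to the
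derivative of the limit. At $s=0$ that derivative is
$\langle G(f_t),v\rangle$, by dominated convergence. Hence
$G(g_n)\to G(f_t)$ weakly, and \eqref{landau} passes to the limit.
\hfill$\square$

\end{document}
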